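\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\cp}{cp}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\VV}{\mathrm{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Clique Gossiping: A Short Proof of Eigenvalue Invariance and a Correction to the Finite-time Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

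\begin{document}
\maketitle

\begin{abstract}
Liu, Li, Anderson and Shi state two principal theorems on clique gossiping, one on eigenvalue invariance and one on finite-time convergence. We prove the first in full by a single factorization. If each clique acts once per period and two consecutive cliques are joined by a bridge of the generalized line graph, then the transition matrices before and after their exchange have the form $\Bb\Rb$ and $\Rb\Bb$. The second theorem, on averaging $n$ nodes with cliques of size $m$, is false as stated: cliques of size six average nine nodes exactly, and they average $48$ nodes in $28$ steps, below the asserted minimum of $32$. We show that this theorem holds for all $n$ exactly when $m$ is a prime power, and we give a short proof of a corrected version for every $m\ge2$. Provided that $m\mid n$ or $n\ge m^2$, global finite-time convergence is possible if and only if every prime factor of $n$ divides $m$. When it is possible and $m\mid n$, the least number of steps is $(n/m)\log_m n+O(n)$.
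\end{abstract}

\section{Introduction}

A gossip protocol lets a network compute through a succession of local meetings. In the basic case two nodes meet and both adopt the mean of their values. For deterministic schedules, two questions arise: whether the order of the meetings affects the rate of convergence, and whether some schedule reaches the mean exactly.

Both were first studied for pairs. Anderson, Yu and Morse \cite{AYM} showed that on a tree all periodic schedules using each edge once have the same convergence rate. Mou and Anderson \cite{MA} proved an eigenvalue invariance theorem that depends only on the zero patterns of the factors. Shi, Li, Johansson and Johansson \cite{SLJJ} showed that pairwise averaging can reach the mean from all initial values exactly when the number $n$ of nodes is a power of two, and that the fastest schedule has $(n/2)\log_2n$ steps. Liu, Li, Anderson and Shi \cite{LLAS} replaced pairs by cliques. Their two principal results, Theorems 1 and 3 of \cite{LLAS}, address these two questions.

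We revisit both theorems, with different outcomes.
\begin{itemize}
\item We prove the eigenvalue invariance theorem \cite[Theorem 1]{LLAS}, for schedules using each clique once per period, in one paragraph and under a weaker hypothesis. The original proof rotates the product, regroups it, and rotates it twice more. We colour the factors with two colours and sort them.

\item The finite-time theorem \cite[Theorem 3]{LLAS} cannot be proved at its stated strength. Its divisibility condition and its formula for the fastest schedule both fail whenever the clique size $m$ is not a prime power. We give short proofs of its remaining assertions, and of the whole theorem when $m$ is a prime power. For general $m$ we find the correct criterion when $m\mid n$ or $n\ge m^2$, and the optimal number of steps up to $O(n)$ when $m\mid n$.
\end{itemize}

The principle behind the first proof is not new. Rotating a product of partly commuting factors reverses a directed cut in their noncommutation graph. This is familiar from acyclic orientations and Coxeter elements \cite{Pretzel,EE}, and, as we recall, it is used for matrix products by De Ter\'an, Lippert, Nakatsukasa and Noferini \cite{DLNN}. Our observation is that one cut gives the theorem of \cite{LLAS} at once, without induction or any theory of orientations. In the second part, the measure-zero argument and the lower bound are those of \cite{SLJJ}. The block schedule is a nonrecursive relative of the constructions in \cite{SLJJ,LLAS}. Splitting the nodes according to the digits of $n$ appears, with adjustable weights, in \cite{TSBNY}, and our way of recombining the parts is in the spirit of Knuth--Yao trees \cite{KY}. We know of no earlier correction to \cite[Theorem 3]{LLAS}; our comments concern the arXiv text.

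Section \ref{sec:model} fixes the model. Section \ref{sec:invariance} proves eigenvalue invariance, Section \ref{sec:finite} treats finite-time convergence, and Section \ref{sec:conclusions} lists what is left open.

\section{Problem Definition}\label{sec:model}

\subsection{Network Model}
We use the model of \cite{LLAS}. Let $\mathrm G$ be a simple undirected graph on $\VV=\{1,\dots,n\}$. A \emph{clique} is a set of nodes any two of which are joined by an edge. Two distinct cliques are \emph{adjacent} when they share a node.

\begin{definition}
A clique coverage is a family of cliques that covers $\VV$ and whose edges together form a connected graph on $\VV$.
\end{definition}

\subsection{Clique-gossip Protocols}
Each node has a state in $\R^b$, and $\xb(t)\in\R^{nb}$ collects the states at time $t$. Each clique $\CC$ of a coverage carries a matrix $\Mb_\CC$ made of $b\times b$ blocks. The blocks indexed by $\CC\times\CC$ are arbitrary, and elsewhere $\Mb_\CC$ agrees with the identity $\Ib$.

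\begin{definition}
A clique-gossip protocol is a recursion $\xb(t+1)=\Mb_{\CC(t)}\xb(t)$, where $\CC(0),\CC(1),\dots$ are members of a clique coverage.
\end{definition}

If $\CC$ and $\CC'$ are disjoint, the product of $\Mb_\CC-\Ib$ and $\Mb_{\CC'}-\Ib$ vanishes in either order. Hence \emph{the matrices of disjoint cliques commute}.

\subsection{Clique-gossip Averaging Algorithm}
\begin{definition}
A clique-gossip averaging algorithm is a protocol with $b=1$ in which $\Mb_\CC$ replaces every state in $\CC$ by the mean over $\CC$. It is $m$-regular if all its cliques have $m$ nodes.
\end{definition}

\section{Eigenvalue Invariance of Clique-gossip Protocols}\label{sec:invariance}

\begin{assumption}\label{ass}
The schedule is periodic, and each clique of the coverage occurs exactly once per period.
\end{assumption}

\subsection{Generalized Line Graph}
Number the cliques $\CC_1,\dots,\CC_d$ in the order in which they act during a period.

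\begin{definition}
The generalized line graph $\mathcal L$ has the vertices $\CC_1,\dots,\CC_d$, with an edge between every two adjacent cliques.
\end{definition}

\subsection{The Spectrum Invariance Theorem}
Write $\Mb_j=\Mb_{\CC_j}$. For a permutation $\pi$ of $\{1,\dots,d\}$ put
\[
\Fb=\Mb_d\cdots\Mb_1,\qquad \Fb_\pi=\Mb_{\pi(d)}\cdots\Mb_{\pi(1)},
\]
and let $\pi_s$ be the transposition of $s$ and $s+1$. We denote characteristic polynomials by $\cp$. The only outside fact we need is that $\cp(\Bb\Rb)=\cp(\Rb\Bb)$ for any two square matrices of the same size \cite[Theorem 1.3.22]{HJ}.

\begin{theorem}\label{thm:spectrum}
Under Assumption \ref{ass}, every clique-gossip protocol satisfies $\cp(\Fb)=\cp(\Fb_{\pi_s})$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\CC_s$ and $\CC_{s+1}$ are disjoint;
\item $\CC_s$ and $\CC_{s+1}$ are joined by a bridge of $\mathcal L$, that is, by an edge lying on no cycle.
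\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1]{LLAS}, whose second case requires that neither clique lie on any cycle.

\begin{proof}
In case (i), $\Fb=\Fb_{\pi_s}$. In case (ii), delete the bridge, colour red the cliques still connected to $\CC_s$, and colour the others blue. Then $\CC_{s+1}$ is blue and the bridge is the only edge between the colours. So every red factor commutes with every blue factor, except possibly for the pair $\Mb_s,\Mb_{s+1}$. Let $\Rb$ and $\Bb$ be the products of the red and of the blue factors, each in the order inherited from $\Fb$, which is also the order inherited from $\Fb_{\pi_s}$. Slide the blue factors past the red ones, to the left in $\Fb$ and to the right in $\Fb_{\pi_s}$. In both products $\Mb_{s+1}$ is already on the required side of $\Mb_s$, so only commuting factors are exchanged. Thus
\[
\Fb=\Bb\Rb,\qquad \Fb_{\pi_s}=\Rb\Bb,
\]
and the characteristic polynomials agree.
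\end{proof}

\begin{corollary}
Under Assumption \ref{ass}, if $\mathcal L$ has no cycle, then $\cp(\Fb_\pi)=\cp(\Fb)$ for every $\pi$.
\end{corollary}
\begin{proof}
Every edge is a bridge, so Theorem \ref{thm:spectrum} permits any exchange of consecutive factors in any ordering. Such exchanges connect all orderings.
\end{proof}

\section{Finite-time Convergence of Clique-gossip Algorithms}\label{sec:finite}

Throughout this section $2\le m\le n$. A set of nodes \emph{agrees} if its states are all equal.

\begin{definition}
An averaging algorithm converges globally in finite time if, for every $\xb(0)\in\R^n$, there is a time at which $\VV$ agrees.
\end{definition}

In \cite[Theorem 3]{LLAS} the graph may be chosen freely, so we take it to be complete. A \emph{step} averages any $m$ nodes. Let $T(n,m)$ be the least number of steps whose matrices multiply to $\Jb=\mathbf1\mathbf1^\top/n$, with $T(n,m)=\infty$ if there is no such product. When every prime factor of $n$ divides $m$, write $m=\prod_i p_i^{r_i}$ with $r_i>0$ and $n=\prod_i p_i^{s_i}$, and put
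\[
\delta=\min\{k: n\mid m^k\}=\max_i\lceil s_i/r_i\rceil .
\]

Theorem 3 of \cite{LLAS} makes four assertions about $m$-regular algorithms.
\begin{enumerate}[(A)]
\item If $m\mid n$ and the two numbers have the same prime factors, then some algorithm converges globally in $\delta n/m$ steps.
\item If some prime factor of $n$ does not divide $m$, then every algorithm fails to converge in finite time from almost every initial value.
\item The same failure occurs whenever $m\nmid n$.
\item Under the hypothesis of (A), no algorithm converges globally in fewer than $\delta n/m$ steps.
\end{enumerate}
Assertions (A) and (B) are true. The next two examples refute (C) and (D).

\begin{example}\label{ex:nine}
Let $n=9$ and $m=6$. Average in turn
\[
\{1,2,3,4,5,6\},\quad\{4,5,6,7,8,9\},\quad\{1,2,4,5,6,7\},\quad\{1,2,3,4,8,9\}.
\]
After two steps, nodes $1,2,3$ share a value $u$ and the other six share a value $v$. The third step gives its nodes the value $\mu=(u+2v)/3$. The fourth clique then holds $\mu,\mu,u,\mu,v,v$, whose mean is also $\mu$. All nine nodes end at $\mu$, although $6\nmid 9$.
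\end{example}

\begin{example}\label{ex:48}
Let $n=48$ and $m=6$, so that $\delta n/m=32$. Place $36$ nodes in a $6\times6$ array and average the rows and then the columns. These nodes now agree ($12$ steps). Average the other $12$ nodes as two groups of six ($2$ steps). Two groups of $3k$ nodes, each of which agrees, can be merged into one agreeing group in $k$ steps, by taking three fresh nodes from each at every step. Merge the two groups of six ($2$ steps), then the result with $12$ nodes of the array ($4$ steps), then that result with the remaining $24$ nodes ($8$ steps). Hence $T(48,6)\le28$.
\end{example}

Here is a corrected statement.

\begin{theorem}\label{thm:finite}
Let $2\le m\le n$.
\begin{enumerate}[(i)]
\item If $T(n,m)<\infty$, then every prime factor of $n$ divides $m$. The converse holds if $m\mid n$ or $n\ge m^2$.
\item Some $m$-regular algorithm converges globally in finite time if and only if $T(n,m)<\infty$. If $T(n,m)=\infty$, then for almost every initial value no finite sequence of steps makes $\VV$ agree.
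\item If $m\mid n$ and every prime factor of $n$ divides $m$, then
\[
\frac nm\lceil\log_mn\rceil\ \le\ T(n,m)\ \le\ \min\Big\{\frac{\delta n}{m},\ \frac nm\log_mn+10n\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Assertions (A) and (B) hold for all $2\le m\le n$. If $m$ is a prime power, so do (C) and (D). For every other $m$, each of (C) and (D) fails for infinitely many $n$.
\end{corollary}
\begin{proof}
The first sentence is immediate from Theorem \ref{thm:finite}. Let $m=p^r$. If $n\ge m$ is not a multiple of $m$, it is not a power of $p$, so (B) gives (C). If $n=p^s$, then $\delta=\lceil s/r\rceil=\lceil\log_mn\rceil$, so (iii) gives (D).

For any other $m$, let $p^r<m$ be the exact power of a prime factor $p$ in $m$. Every $n=p^s\ge m^2$ violates (C). For $n=mp^s$ we have $\delta-\log_mn\ge s(1/r-\log_mp)$. This exceeds $10m$ for large $s$, and then (iii) contradicts (D).
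\end{proof}

The converse in (i) does need some restriction on $n$.

\begin{example}\label{ex:eight}
We have $T(8,6)=\infty$. Start with six states $-1$ and two states $3$, so that the mean is zero. All states are nonzero rationals, and states with the same $3$-adic valuation are equal. This property persists. Indeed, a step leaves two states $u,v$ untouched and gives the other six nodes the value $-(u+v)/6$. Either $u=v$ or their valuations differ, so the valuation of $u+v$ is the smaller of their valuations. The new value is therefore nonzero and has lower valuation than both $u$ and $v$. No state ever reaches the mean.
\end{example}

\subsection{Proof of Sufficiency for Theorem \ref{thm:finite}}\label{sec:suff}

All our schedules come from one operation.

\begin{lemma}\label{lem:merge}
Fix $q$ disjoint groups of $a$ nodes each, where $q\mid m$ and $qa\ge m$. There is a sequence of $\lceil qa/m\rceil$ steps inside their union that makes the union agree whenever each group agrees initially.
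\end{lemma}
\begin{proof}
Split the union into $a$ cells, each containing one node of every group. All cells have the same mean $\mu$. Averaging any $m/q$ cells together sets their nodes to $\mu$ and keeps the mean of every cell equal to $\mu$. Since $a\ge m/q$, we can cover the cells by $\lceil qa/m\rceil$ such steps, letting the last overlap an earlier one if necessary.
\end{proof}

Assume that every prime factor of $n$ divides $m$.

\medskip\noindent\emph{The case $m\mid n$.} Put $n_k=\gcd(n,m^k)$, so that $n_0=1$ and $n_\delta=n$. For $k\ge1$, the number $n_k$ is a multiple of $m$, and $n_k/n_{k-1}$ is an integer dividing $m$. Cut $\VV$ into consecutive intervals of length $n_k$, called \emph{$k$-blocks}. In round $k=1,\dots,\delta$, apply Lemma \ref{lem:merge} within each $k$-block, taking its $(k-1)$-blocks as the groups. After round $k$ every $k$-block agrees. Each round costs $n_k/m$ steps per block, hence $n/m$ in total. Therefore $T(n,m)\le\delta n/m$.

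\medskip\noindent\emph{The case $n\ge m^2$.} Let $a$ be the largest divisor of $n$ smaller than $m$, and split $\VV$ into $n/a>m$ groups of size $a$. By the first case, applied to $am$ nodes, the union of any $m$ groups can be made to agree. Do this repeatedly until every group has taken part. Each group then agrees, because the last union containing it was made to agree.

Now factor $n/a=q_1\cdots q_\ell$ into primes, all of which divide $m$. The choice of $a$ gives $q_1a\ge m$. So Lemma \ref{lem:merge} merges the groups $q_1$ at a time, then the resulting groups $q_2$ at a time, and so on until $\VV$ agrees. The schedule does not depend on the initial value and preserves the mean, so its product is $\Jb$. \hfill$\square$

\subsection{Proof of Necessity for Theorem \ref{thm:finite}}
A product of $T$ steps has all its entries in $m^{-T}\Z$. If it equals $\Jb$, then $n\mid m^T$. This completes (i). \hfill$\square$

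\subsection{Proof of Almost Everywhere Impossibility}
A product $\Wb$ of steps preserves the mean, so it brings $\cb\in\R^n$ to agreement exactly when $\cb\in\ker(\Wb-\Jb)$. If $T(n,m)=\infty$, these kernels are countably many proper subspaces, and their union has measure zero. If instead some product equals $\Jb$, its cliques form a clique coverage, because $\Jb$ has no zero entry. Any algorithm beginning with these steps converges globally in finite time. This proves (ii). \hfill$\square$

\subsection{Proof of Complexity}
\emph{Lower bound.} Suppose that $T$ steps multiply to $\Jb$, and that node $i$ takes part in $h_i$ of them. The matrices are nonnegative, so the $(i,i)$ entry of their product is at least the product of their $(i,i)$ entries. Thus $1/n\ge m^{-h_i}$, and
\[
mT=\sum_i h_i\ge n\lceil\log_mn\rceil .
\]

\noindent\emph{Upper bound.} The bound $\delta n/m$ was proved in Section \ref{sec:suff}. For the other bound, use the base-$m$ expansion of $n$ to cut $\VV$ into intervals, called \emph{parts}, with lengths $m^j$ and at most $m-1$ parts of each length. Here $j\ge1$, as $m\mid n$. By Section \ref{sec:suff}, a part of length $m^j$ can be made to agree in $jm^{j-1}$ steps. Doing this for all parts takes at most $(n/m)\log_mn$ steps.

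Next run the $\delta$ rounds of Section \ref{sec:suff}, but skip every block contained in a single part. Such a block still agrees, since all its sub-blocks were skipped too. Hence $\VV$ agrees at the end.

The cost of round $k$ is $1/m$ times the number of nodes in unskipped $k$-blocks. A part $P$ meets at most two of these blocks, so it contributes at most $\min\{|P|,2n_k\}\le\sqrt{2|P|n_k}$ nodes. For $1\le k\le\delta$ some prime $p_i$ has $s_i>(k-1)r_i$, so $n_k\ge2n_{k-1}$. Summing geometric series gives
\[
\sum_{k=1}^{\delta}\sqrt{n_k}\le(2+\sqrt2)\sqrt n,\qquad
\sum_P\sqrt{|P|}\le\frac{(m-1)\sqrt n}{1-m^{-1/2}}=(m+\sqrt m)\sqrt n\le2m\sqrt n .
\]
The rounds therefore cost at most $(\sqrt2/m)\cdot(2+\sqrt2)\cdot2mn<10n$ steps. This proves (iii). \hfill$\square$

\begin{remark}
The arguments for (C) and (D) in \cite{LLAS} each rest on an incorrect claim about denominators. Section 4.2 there assumes that, starting from $(1,0,\dots,0)^\top$, a certain prime power dividing $m$ stays in the reduced denominators. In Example \ref{ex:nine} the successive averages are $1/6$, $1/12$ and $1/9$, so the factor $2$ cancels. Section 4.4 there bounds the exponent of a prime in the denominator of the $(i,i)$ entry by $h_i$ times its exponent in $m$. But denominators are also inherited from other nodes: the steps $\{1,2\},\{2,3\},\{2,4\},\{1,2\}$ give the $(1,1)$ entry $5/16$, with $h_1=2$.
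\end{remark}

\section{Conclusions}\label{sec:conclusions}
The eigenvalue invariance theorem of \cite{LLAS} follows from sorting the factors according to the two sides of a bridge. The finite-time theorem holds as stated for prime-power clique sizes, and for other sizes one merging lemma yields both its valid construction and schedules that refute its other claims. Two questions remain open here when $m$ is not a prime power. One is to decide whether $T(n,m)$ is finite when $m<n<m^2$, $m\nmid n$ and every prime factor of $n$ divides $m$; Examples \ref{ex:nine} and \ref{ex:eight} show that both answers occur. The other is to determine $T(n,m)$ exactly.

\end{document}
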